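# The Price of Dropping the Entrywise Bound in Robust Tensor Completion via $*_L$-SVD

Claude

*Autonomous unpublished manuscript*

**Abstract:** Estimators for robust tensor completion based on the $*_L$-Singular Value Decomposition ($*_L$-SVD) constrain every entry of the estimate to a known interval. With this constraint, the mean squared error has the same order $R$, the number of degrees of freedom per observation, for every orthogonal transform $L$. This paper asks whether the transform remains irrelevant when the constraint is dropped, or replaced by clipping the solution afterwards. It does not. Over transforms of coherence at most $\mu$, the worst-case error under the best tuning is, up to logarithmic factors, $\min\{\mu R,1\}$ without the constraint and $\min\{\sqrt\mu R,\sqrt R\}$ with clipping. The upper bounds allow noise and outliers, and assume nothing about the singular vectors or singular values of the signal. The lower bounds hold for all tuning parameters, already for noiseless data. For the data-dependent transform given by the principal components of the tubes, the two losses can be as large as the tube length and its square root.

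**Keywords:** robust tensor completion; tensor SVD; spikiness constraint; transform coherence; statistical performance

## 1. Introduction

Multi-way data such as hyperspectral images and videos are often incomplete, noisy and contaminated by outliers. A successful model for restoring them assumes that the frontal slices have low rank after a linear transform along the third mode [1,2]. For this model, exact completion has been studied under incoherence conditions on the singular vectors [3,4]. Wang, Zhou and Zhao [5] assumed only that the entries are bounded by a known number $a$. They proved a nearly minimax error bound that is identical for all orthogonal transforms. Their best empirical results came from a transform fitted to the tensor itself.

Following the matrix literature [6–8], the estimator of [5] also imposes the bound $a$ as a constraint in the convex program. This looks like a technical device. For incoherent, well-conditioned matrices it is known to be unnecessary [9]. In general, one might expect that clipping the solution would serve equally well.

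We show that for tensors this constraint is what makes the error independent of the transform, and we determine the cost of removing it. Table 1 summarizes the answer. The rate with clipping is the geometric mean of the other two.

**Table 1.** Worst-case mean squared error, in units of $a^2$ and up to logarithms, over transforms of coherence at most $\mu$. The noise level is at most $a$, there are no outliers, and $R=r(d_1\vee d_2)d_3/N$ for tubal rank $r$ and $N$ observations.

| Use of the bound $a$ | Error | Source |
|---|---|---|
| Constraint in the program | $R$ | [5] |
| Clipping after solving | $\min\{\sqrt\mu\,R,\ \sqrt R\}$ | Theorems 1 and 3 |
| Not imposed | $\min\{\mu R,\ 1\}$ | Theorems 2 and 3 |

Section 2 fixes notation, and Section 3 describes the model and the estimators. Section 4 states the results, Section 5 compares them with earlier work, and Section 6 concludes. All proofs are in Appendix A.

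## 2. Preliminaries

### 2.1. Notations

Tensors lie in $\mathbb R^{d_1\times d_2\times d_3}$ unless stated otherwise. We write
$$D=d_1d_2d_3,\qquad d=d_1\vee d_2,\qquad \tilde d=(d_1+d_2)d_3,\qquad \ell=\log\tilde d .$$
For a position $e=(i,j,k)$, the entry of $\mathcal T$ at $e$ is $\mathcal T(e)$, and $\mathcal X_e$ is the standard basis tensor at $e$. The norms $\|\cdot\|_1$, $\|\cdot\|_{\rm F}$ and $\|\cdot\|_\infty$ are entrywise. The letters $C,c$ denote positive absolute constants that may change between occurrences, while $c_1,c_2$ are fixed. "With high probability" (w.h.p.) means with probability at least $1-C/\tilde d$.

### 2.2. Tensor $*_L$-SVD and the Coherence of the Transform

Let $\mathbf L\in\mathbb R^{d_3\times d_3}$ be orthogonal. Apply $\mathbf L$ to every tube $\mathcal T(i,j,:)$, and let $\overline{\mathbf T}$ be the block-diagonal matrix formed by the frontal slices of the result. The $*_L$-SVD of $\mathcal T$ is the blockwise SVD of $\overline{\mathbf T}$ [2]. The tubal rank $r_{\rm tb}(\mathcal T)$ is the largest rank of a block. The norms $\|\mathcal T\|_\star$ and $\|\mathcal T\|_{\rm sp}$ are the nuclear and spectral norms of $\overline{\mathbf T}$.

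**Definition 1** (Coherence of the transform, cf. [10])**.** $\mu(\mathbf L):=d_3\max_{\omega,k}\mathbf L_{\omega k}^2\in[1,d_3]$.

The discrete cosine transform (DCT) has coherence at most $2$, and a normalized Hadamard matrix has coherence $1$. This quantity depends only on the transform and places no restriction on the signal.

## 3. Robust Tensor Completion without the Entrywise Bound

### 3.1. The Observation Model

We use the model of [5]. Let $r\ge1$, $r_{\rm tb}(\mathcal L^*)\le r$ and $\|\mathcal L^*\|_\infty,\|\mathcal S^*\|_\infty\le a$. The data are
$$y_t=\mathcal L^*(e_t)+\mathcal S^*(e_t)+\xi_t,\qquad t\in[N],$$
where the $\xi_t$ are i.i.d. $\mathcal N(0,\sigma^2)$ and independent of the positions. Put $\mathfrak X(\mathcal T)=(\mathcal T(e_t))_{t\le N}$, $b=\sigma\vee a$ and $R=rdd_3/N$.

**Assumption 1.** *Let $\Theta_s$ be the support of $\mathcal S^*$. There are $N_s$ corrupted observations, whose positions are fixed and cover $\Theta_s$. The other $N_\iota=N-N_s$ positions are i.i.d. uniform on the complement $\Theta_s^\perp$.*

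### 3.2. The Estimators

The *free estimator* $\hat{\mathcal L}$ is the first component of any solution of
$$\min_{\mathcal L,\ \|\mathcal S\|_\infty\le a}\ \frac1{2N}\|\mathbf y-\mathfrak X(\mathcal L+\mathcal S)\|_2^2+\lambda_\iota\|\mathcal L\|_\star+\lambda_s\|\mathcal S\|_1 .\tag{1}$$
We allow $\lambda_s=\infty$, which forces $\mathcal S=0$ and leaves no constraint at all. The *clipped estimator* $\check{\mathcal L}$ projects each entry of $\hat{\mathcal L}$ onto $[-a,a]$.

The estimator of [5] adds the constraint $\|\mathcal L\|_\infty\le a$ to (1). Without outliers and with suitable penalties, its mean squared error is $O(b^2R\ell)$ for every $\mathbf L$. We ask:

**Q1:** How accurate are $\check{\mathcal L}$ and $\hat{\mathcal L}$ under a general transform?

**Q2:** Is any dependence on the transform real, or can better tuning remove it?

## 4. Statistical Performance

### 4.1. Upper Bounds on the Estimation Error

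We first answer **Q1**. Let $c_1$ be a sufficiently large absolute constant, put $\lambda_\circ=b\sqrt{d\ell/(ND)}$, and suppose that
$$N_s\le N_\iota,\qquad c_1dd_3\ell\le N\le D,\qquad \lambda_s\ge c_1b\ell/N .\tag{2}$$
In both theorems, $\mathbf L$ is any orthogonal matrix and $\mu=\mu(\mathbf L)$.

**Theorem 1** (Clipped estimator)**.** *If $\lambda_\iota=c_1\lambda_\circ$, then w.h.p.*
$$\frac{\|\check{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le Cb^2\Big(\min\big\{\sqrt\mu\,R\,\ell^{3/2},\ \sqrt{R\ell}\big\}+\frac{N_s}N\Big).$$

**Theorem 2** (Free estimator)**.** *Suppose also that each horizontal and each lateral slice contains at most $N/(d_1\wedge d_2)$ corrupted observations. If $\lambda_\iota=c_1\sqrt{\mu\ell^3}\,\lambda_\circ$, then w.h.p.*
$$\frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\le Cb^2\Big(\mu R\,\ell^4+\frac{N_s}N\Big).$$

A sufficiently large $\lambda_\iota$ gives $\hat{\mathcal L}=0$ and error at most $a^2$. This supplies the other term of the minimum in Table 1.

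**Remark 1** (Flat transforms)**.** For the DCT and Hadamard transforms, both bounds agree with the rate of [5] up to logarithms. For them the constraint on $\mathcal L$ can be omitted.

### 4.2. Matching Lower Bounds

The next two theorems answer **Q2**. In both, $d_1=d_2=d$, $\sigma=0$ and $\mathcal S^*=0$, and $c_2$ is a sufficiently small absolute constant.

**Theorem 3** (Sharpness for every tuning)**.** *Let $d_3/3$ be a power of two and let $3\le\mu\le d_3$. Assume $\log d_3\le c_2d$, $N\le c_2D$ and $R\le c_2$. Then there are an orthogonal $\mathbf L$ with $\mu(\mathbf L)\le\mu$ and a tensor $\mathcal L^*$ with $r_{\rm tb}(\mathcal L^*)\le r$ and $\|\mathcal L^*\|_\infty\le a$ that have the following property. With probability at least $0.9$, simultaneously for all $\lambda_\iota>0$, all $\lambda_s\ge 0$ and all solutions of* (1),
$$\frac{\|\check{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\ge ca^2\min\{\sqrt\mu\,R,\sqrt R\},\qquad \frac{\|\hat{\mathcal L}-\mathcal L^*\|_{\rm F}^2}{D}\ge ca^2\min\{\mu R,1\}.$$

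The method called TNN (Data) in [5] takes the rows of $\mathbf L$ to be the left singular vectors of the mode-3 unfolding of $\mathcal L^*$. This choice does not avoid the loss.

**Theorem 4** (The data-dependent transform)**.** *In Theorem 3, suppose that $d_3/3$ is a power of four, $\mu=d_3$, $d_3R\le c_2$ and $r\ge C$. Then $\mathcal L^*$ can be chosen so that $\mathbf L$ is its data-dependent transform, unique up to the order and signs of the rows. The two errors are then at least $ca^2\sqrt{d_3}\,R$ and $ca^2d_3R$.*

**Remark 2** (Size of the loss)**.** Take $rd_3$ to be a suitable small multiple of $d$ in Theorem 4. The free estimator then has error of order $a^2$ although a constant fraction of the entries is observed exactly. On the same data, the constrained estimator has error $O(a^2\ell/d_3)$.

**Remark 3** (Other programs)**.** The lower bounds use only that $\|\hat{\mathcal L}\|_\star$ is at most the norm of every tensor interpolating the data. They therefore also cover minimum-norm interpolation, Dantzig selectors, and (1) with any loss that is minimized at zero residual.

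**Remark 4** (Origin of the two exponents)**.** In the construction $\mu\asymp q^2$. A bounded tube becomes cheaper in transformed $l_1$-norm when one adds a spike of height about $q$ together with $q$ entries of constant size. The spike costs $q^2$ in squared error. Clipping removes most of the spike but leaves the other $q$ entries.

## 5. Connections and Differences with Previous Works

(1) *Constrained estimators.* The analyses in [5–8] use the constraint to bound the error entrywise, and deduce restricted strong convexity from that bound. Foygel and Srebro [11] impose a max-norm constraint instead. In Theorem 2, the necessary control comes from the optimality conditions (Lemma A3).

(2) *Unconstrained estimators.* Chen et al. [9] show that the entrywise constraint is unnecessary for incoherent matrices, with a sample size that depends on the condition number. The sharp results on noiseless matrix completion [12,13] and the tensor results [3,4] are also stated in terms of incoherence. We do not assume it. The separation in Table 1 has no counterpart for matrices, where $\mu=1$.

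(3) *Clipping.* Shamir and Shalev-Shwartz [14] study trace-norm matrix completion with bounded or clipped predictions and obtain slow rates, of the type of our $\sqrt R$ term. Theorems 1 and 3 locate the change from the slow to the fast rate at $R\approx1/\mu$.

(4) *Borrowed techniques.* Lemma A1 adapts the golfing scheme of Gross [15], with the row norms of Chen [16]. The weights in Lemma A4 follow the smoothing idea of [17]. Splitting a factorized error into linear and quadratic parts is standard in nonconvex analysis [18]. Fact 3 below was applied to matrix completion in [11]. Lemma A5 is a variant of the Rademacher bound for the trace norm [19].

## 6. Conclusions

Up to logarithms, dropping the entrywise constraint costs a factor $\mu$ in the worst case, and clipping reduces this factor to $\sqrt\mu$. The constraint is dispensable for flat transforms, but it cannot be dropped in general for transforms fitted to the data.

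The results have three limitations:

(1) They are sharp over the class of transforms with a given coherence, but not for every member. The identity has $\mu=d_3$, yet it splits (1) into $d_3$ matrix problems.

(2) The logarithms and constants are not optimized, and we make no claim about the size of the effect on real data.

(3) The upper bounds keep the constraint on $\mathcal S$ when $\lambda_s<\infty$, and Theorem 2 limits the number of outliers per slice.

## Appendix A. Proof of Theoretical Results

### Appendix A.1. Additional Notations and Preliminaries

We identify a tensor with its block-diagonal matrix, which preserves inner products, and use plain capitals for both. Rows are indexed by pairs $(i,\omega)$ and columns by pairs $(j,\omega)$.

For a block-diagonal $A$, let $A_{[i]}$ consist of the $d_3$ rows with first index $i$, and let $\|A\|_{\rm row}=\max_i\|A_{[i]}\|_{\rm F}$. For a tensor, $\|A_{[i]}\|_{\rm F}$ is the norm of its $i$-th horizontal slice.

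Put $\kappa=\sqrt{\mu/d_3}$. For $e=(i,j,k)$, the only nonzero entries of the matrix $\mathcal X_e$ are $\mathbf L_{\omega k}$ at $((i,\omega),(j,\omega))$. Hence
$$\|\mathcal X_e\|_{\rm sp}\le\kappa,\qquad\|\mathcal X_eB\|_{\rm F}\le\kappa\|B\|_{\rm row},\qquad|(AB^\top)(e)|\le\kappa\|A\|_{\rm row}\|B\|_{\rm row}.\tag{A1}$$

We use the following known results. Here $\varepsilon_t$ are independent uniform signs, $P$ denotes expectation, and $P_n$ is the mean over an i.i.d. sample $e_1,\dots,e_n$.

**Fact 1** (Matrix Bernstein [20])**.** Consider a sum of independent centered $m_1\times m_2$ matrices of norm at most $B$, with variance parameter $v$. Its norm is at most $C(\sqrt{vx}+Bx)$ with probability at least $1-(m_1+m_2)e^{-x}$. The same bound holds in expectation with $x=\log(m_1+m_2)$. For Gaussian or Rademacher series with fixed coefficients, the term $Bx$ is absent.

**Fact 2** ([21], Theorem 3.3, with a constant sub-root function)**.** For a class of functions with values in $[0,B]$, with probability at least $1-e^{-x}$ every $f$ in the class satisfies
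$$Pf\le2P_nf+\frac Cn\Big(\mathbb E\sup_f\sum_t\varepsilon_tf(e_t)+Bx\Big).$$

**Fact 3** ([22], Theorem 1, for the squared loss)**.** Suppose that $|f|\le\Gamma$ on a class, and that $\mathbb E\sup_f|\sum_{t\le n}\varepsilon_tf(e_t)|\le\Gamma\sqrt n$ for all fixed $e_1,\dots,e_n$. Then with probability at least $1-e^{-x}$ every $f$ in the class satisfies $Pf^2\le2P_nf^2+C\Gamma^2(\log^3n+x)/n$.

**Fact 4** (Contraction [23])**.** For 1-Lipschitz functions $\phi_t$ and any function $F$,
$$\mathbb E\sup_z\Big[F(z)+\sum_t\varepsilon_t\phi_t(z_t)\Big]\le\mathbb E\sup_z\Big[F(z)+\sum_t\varepsilon_tz_t\Big].$$

**Fact 5** (Ando [24], for the Schatten 2- and 4-norms)**.** If $W,W'\succeq0$ and $E=W^{1/2}-W'^{1/2}$, then $\|E\|_{\rm F}^2\le\|W-W'\|_*$ and $\|E^2\|_{\rm F}\le\|W-W'\|_{\rm F}$.

### Appendix A.2. The Proofs of Theorems 1 and 2

Write $M=\mathcal L^*$, let $(X,S)$ solve (1), and put $\Delta=X-M$. Let the uncorrupted observations be those with $t\le n:=N_\iota$, and put $p=n/|\Theta_s^\perp|$. By (2),
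$$p\le1,\qquad N/2\le pD\le2N,\qquad pd\ge\ell .$$

Set $\lambda=N\lambda_\iota/p$ and $\lambda_0=b\sqrt{d\ell/p}$. Then $\lambda/\lambda_0$ is within a factor $\sqrt2$ of $\lambda_\iota/\lambda_\circ$. Let $\tau=\sqrt{\mu\ell}\,\lambda$ for Theorem 1 and $\tau=\lambda$ for Theorem 2. In both cases
$$\tau\ge\lambda\ge c_1\lambda_0/2,\qquad\tau\ge c_1\sqrt{\mu\ell}\,\lambda_0/2 .$$

Split $M=M_1+M_2$, where $M_1=U\Sigma V^\top$ carries the $h$ singular values of $M$ that exceed $\tau$, and $U,V$ are block diagonal. Define
$$\mathcal P^\perp A=(I-UU^\top)A(I-VV^\top),\qquad\mathcal P=\mathrm{Id}-\mathcal P^\perp,\qquad Z_0=UV^\top .$$
The range $\mathsf T$ of $\mathcal P$ in the space of tensors has dimension at most $2hd$.

Since $\|M\|_{\rm row}^2\le a^2dd_3$, and likewise for $M^\top$, we have $\|U\|_{\rm row},\|V\|_{\rm row}\le\alpha:=a\sqrt{dd_3}/\tau$. By (A1),
$$\|\mathcal P\mathcal X_e\|_{\rm F}^2\le2\nu,\qquad\text{where}\quad\nu:=\kappa^2\alpha^2=\frac{\mu a^2d}{\tau^2}\le\frac{4p}{c_1^2\ell^2}.\tag{A2}$$

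Finally, put
$$g=\|X\|_\star-\langle Z_0,X\rangle,\qquad\Phi=h\tau+\|M_2\|_\star,\qquad\Psi=\Phi+\frac{b^2(N_s+\ell)}{p\lambda}.$$
By duality, $g\ge\|\mathcal P^\perp X\|_\star$. The number $\Phi$ is the sum of the singular values of $M$ truncated at $\tau$, so
$$\Phi\le\min\big\{rd_3\tau,\ a\sqrt{rd_3D}\big\}.\tag{A3}$$

#### Appendix A.2.1. Main Line of the Proofs

**Proof of Theorem 1.** Let $\psi(x)=\min\{x^2,4b^2\}$, which is $4b$-Lipschitz. Then $\|\check{\mathcal L}-M\|_{\rm F}^2\le\sum_e\psi(\Delta(e))$. By Lemma A2, w.h.p. $\|\mathcal P\Delta\|_{\rm F}\le Cb\tilde d^3$ and $\|\mathcal P^\perp\Delta\|_\star\le C\Psi$.

Take a $b\tilde d^{-2}$-net of the ball of radius $Cb\tilde d^3$ in $\mathsf T$, of size at most $e^{Chd\ell}$. For a net point $Y$, consider the functions $e\mapsto\psi((Y+H)(e))$ with $\|H\|_\star\le C\Psi$.

The sum $\sum_{t\le n}\varepsilon_t\mathcal X_{e_t}$ has variance parameter at most $pd$, because the rows of $\mathbf L$ are unit vectors. By Facts 4 and 1, the Rademacher term in Fact 2 is therefore at most $Cb\Psi\sqrt{pd\ell}$.

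Apply Fact 2 with $x=C(hd+1)\ell$, take a union bound over the net, and multiply by $n/p$. Passing from the nearest net point to $\mathcal P\Delta$ costs at most $Cb^2$, since $n/p\le\tilde d^2$. The positions in $\Theta_s$ contribute at most $4b^2N_s$. Hence w.h.p.
$$\sum_e\psi(\Delta(e))\le\frac2p\|\mathfrak X\Delta\|_2^2+C\lambda_0\Psi+\frac{Cb^2(hd+1)\ell}p+4b^2N_s\le C\lambda\Psi .$$
The last step uses Lemma A2 and $h\lambda_0^2\le\lambda\Phi$. Divide by $D$, and use (A3) and $\lambda_0^2/D\asymp b^2d\ell/N$. The remaining term $b^2\ell/N$ is dominated by both terms of the stated minimum. □

**Proof of Theorem 2.** Put $\Delta_1=X-M_1=\Delta+M_2$ and $\Psi'=\Psi+d_3\tau$, and define
$$\mathcal Q(A)=\frac1p\sum_{t\le n}A(e_t)^2+\sum_{e\in\Theta_s}A(e)^2 .$$
For fixed $A$, its mean is $\|A\|_{\rm F}^2$. Assumption 1 and Lemma A2 give $\mathcal Q(\Delta)\le\|\mathfrak X\Delta\|_2^2/p\le C\tau\Psi$.

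We have $\|M_2\|_{\rm F}^2\le\tau\Phi$. Since $M_2=M(I-VV^\top)$, we also have $\|M_2\|_\infty^2\le\|M\|_{\rm row}^2\le a^2dd_3$. Bernstein's inequality then gives $\mathcal Q(M_2)\le2\tau\Phi+Cd_3\lambda_0^2$ w.h.p. Thus
$$\mathcal Q(\Delta_1)\le C\tau\Psi'.\tag{A4}$$

Let $\mathsf F(\rho,\eta)$ be the set of products $AB^\top$ of block-diagonal matrices with $\|A\|_{\rm row}^2,\|B\|_{\rm row}^2\le\rho$ and $\|A\|_{\rm F}^2,\|B\|_{\rm F}^2\le\eta$. For a large constant $K$, put
$$\varrho^2=K\tau\Psi',\qquad\rho=Cb^2dd_3/\tau,\qquad\eta=C\Psi+6\sqrt h\,\varrho,$$
and consider the deterministic class
$$\mathsf K=\{Y\in\mathsf T:\|Y\|_{\rm F}\le3\varrho\}+\mathsf F(\rho,\eta).$$
By (A1), (A2) and Lemma A4, this class satisfies the hypotheses of Fact 3 with $\Gamma^2=C(\nu\varrho^2+\kappa^2\ell\rho\eta)$. The choice of $\tau$ gives $\ell^3\nu/p\le C/c_1^2$ and $\ell^4\kappa^2\rho/p\le C\tau$. So, for $c_1$ large, w.h.p.
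$$\|A\|_{\rm F}^2\le2\mathcal Q(A)+\varrho^2/2+C\tau\eta\qquad\text{for all }A\in\mathsf K.\tag{A5}$$

Suppose that $\|\Delta_1\|_{\rm F}>\varrho$, and let $\theta=\varrho/\|\Delta_1\|_{\rm F}<1$. Multiply both factors in Lemma A3 by $\sqrt\theta$ and use $g\le C\Psi$. This shows that $\theta\Delta_1\in\mathsf K$. Now (A4), (A5) and $\tau^2h\le\tau\Psi'$ yield
$$\varrho^2\le C\tau\Psi'+C\sqrt{\tau\Psi'}\,\varrho .$$
This says $K\le C(1+\sqrt K)$, which is false for large $K$. Hence $\|\Delta_1\|_{\rm F}\le\varrho$, and $\|\Delta\|_{\rm F}^2\le2\varrho^2+2\tau\Phi\le C\tau\Psi'$. The theorem follows from (A3) and $\tau^2/D\asymp\mu b^2d\ell^4/N$. □

#### Appendix A.2.2. Lemmas for the Upper Bounds

**Lemma A1.** *W.h.p., every tensor $A$ satisfies*
$$|\langle Z_0,A\rangle|\le\tfrac14\|\mathcal P^\perp A\|_\star+C\sqrt{h/p}\,\|\mathfrak XA\|_2+\tilde d^{-3}\sqrt h\,\|A\|_{\rm F}.$$

**Proof.** Let $J=\lceil3\log_2\tilde d\rceil$. Take disjoint batches of uncorrupted observations, of sizes $n_u=\lfloor\frac n2(2^{-u}+1/J)\rfloor$ for $u\in[J]$. Then $p_u:=n_u/|\Theta_s^\perp|\ge\frac p4(2^{-u}+1/J)$. Define
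$$\mathfrak R_uA=\frac1{p_u}\sum_{t\in\text{batch }u}A(e_t)\mathcal X_{e_t}+\sum_{e\in\Theta_s}A(e)\mathcal X_e .$$
This operator is positive semidefinite, has mean $\mathrm{Id}$, and satisfies $\langle A,\mathfrak R_uA\rangle\le\|\mathfrak XA\|_2^2/p_u$. Put
$$|Z|_\#=\alpha^{-1}\max\big\{\|Z\|_{\rm row},\ \|Z^\top\|_{\rm row},\ \|Z\|_\infty/\sqrt\nu\big\}.$$
By (A1), $|Z_0|_\#\le1$.

Fix $Z\in\mathsf T$ with $|Z|_\#=1$. The tensor $H=(\mathfrak R_u-\mathrm{Id})Z$ is the centered sum of the independent terms $p_u^{-1}Z(e_t)\mathcal X_{e_t}$. Consider the following linear images of $H$, each with a scale $s$:

- $H$ itself in spectral norm, with $s=1$;
- $(HV)_{[i]}$ and $(H^\top U)_{[j]}$ in Frobenius norm, with $s=\alpha$;
- an entry $(\mathcal PH)(e)$, with $s=\alpha\sqrt\nu$;
- $\mathcal PH$ in Frobenius norm, with $s=\|Z\|_{\rm F}$.

In each case, (A1) and (A2) bound the uncentered summands by $2s\nu/p_u$ and the variance parameter by $2s^2\nu/p_u$. For the first case, note that $\sum_eZ(e)^2\mathcal X_e\mathcal X_e^\top$ is diagonal with entries at most $\kappa^2\|Z\|_{\rm row}^2\le\nu$, and similarly for the transpose. For the last case, use $\|Z\|_\infty\le\sqrt{2\nu}\|Z\|_{\rm F}$.

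By (A2), $\nu\ell/p_u\le C/c_1^2$. Fact 1 therefore bounds all these quantities by $s/8$ with probability at least $1-\tilde d^{-2}$.

The identity $\mathcal PH=UU^\top H(I-VV^\top)+HVV^\top$ gives $\|\mathcal PH\|_{\rm row}\le\alpha\|H\|_{\rm sp}+\|HV\|_{\rm row}$, and the transpose is treated in the same way. By homogeneity, for each fixed $Z\in\mathsf T$,
$$\|H\|_{\rm sp}\le\tfrac18|Z|_\#,\qquad|\mathcal PH|_\#\le\tfrac12|Z|_\#,\qquad\|\mathcal PH\|_{\rm F}\le\tfrac12\|Z\|_{\rm F}.$$
The last bound implies $\langle Z,\mathfrak R_uZ\rangle\le2\|Z\|_{\rm F}^2$.

Now set $Z_u=\mathcal P(\mathrm{Id}-\mathfrak R_u)Z_{u-1}$ and $Y=\sum_{u\le J}\mathfrak R_uZ_{u-1}$. Since $Z_{u-1}$ is independent of batch $u$, the bounds above hold at every step w.h.p. They give
$$Z_0=Y-\mathcal P^\perp Y+Z_J,\qquad\|\mathcal P^\perp Y\|_{\rm sp}\le\tfrac14,\qquad\|Z_u\|_{\rm F}\le2^{-u}\sqrt h .$$
By Cauchy–Schwarz for the forms $\mathfrak R_u$,
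$$|\langle Y,A\rangle|\le\sum_u\sqrt{2/p_u}\,\|Z_{u-1}\|_{\rm F}\|\mathfrak XA\|_2\le C\sqrt{h/p}\,\|\mathfrak XA\|_2 .$$
The lemma follows. □

**Lemma A2.** *W.h.p., $\|\Delta\|_{\rm F}\le Cb\tilde d^3$, $\ \|\mathfrak X\Delta\|_2^2\le Cp\lambda\Psi$, and $g+\|\mathcal P^\perp\Delta\|_\star\le C\Psi$.*

**Proof.** Comparing the objective with its value at $(0,0)$ gives $\lambda\|X\|_\star\le\|\mathbf y\|_2^2/(2p)\le Cb^2D$ w.h.p. Since $\lambda\ge b$, the first claim follows.

Next we compare with $(M,0)$. For $e\in\Theta_s^\perp$, let $m_e$ be the number of observations at $e$, and let $\Xi_e$ be the sum of their noises. W.h.p. $m_e\le C\ell$ and $|\Xi_e|\le C\sigma\ell$ for all $e$, so that $N\lambda_s\ge|\Xi_e|+m_ea/2$. Since $|S(e)|\le a$,
$$\tfrac{m_e}2(\Delta(e)+S(e))^2-\Xi_e(\Delta(e)+S(e))+N\lambda_s|S(e)|\ge\tfrac{m_e}4\Delta(e)^2-\Xi_e\Delta(e).$$
For a corrupted observation, put $z_t=\mathcal S^*(e_t)+\xi_t$. Then
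$$\tfrac12(z_t-S(e_t)-\Delta(e_t))^2-\tfrac12z_t^2\ge\tfrac14\Delta(e_t)^2-C(a^2+\xi_t^2).$$
Sum these inequalities and write $x=\|\mathfrak X\Delta\|_2/\sqrt p$. W.h.p.,
$$\frac{x^2}4+\lambda(\|X\|_\star-\|M\|_\star)\le\frac1p\sum_{t\le n}\xi_t\Delta(e_t)+\frac{Cb^2(N_s+\ell)}p.\tag{A6}$$

To bound the noise term, condition on the positions. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ onto $\{(Y(e_t))_{t\le n}:Y\in\mathsf T\}$, and let $\zeta=(I-\Pi)\xi$. Then
$$\sum_{t\le n}\xi_t\Delta(e_t)\le\|\Pi\xi\|_2\|\mathfrak X\Delta\|_2+\Big\|\sum_{t\le n}\zeta_t\mathcal X_{e_t}\Big\|_{\rm sp}\|\mathcal P^\perp\Delta\|_\star ,$$
and w.h.p. $\|\Pi\xi\|_2^2\le C\sigma^2hd\ell$.

By Bernstein's inequality, w.h.p. $\sum_{t\le n:\,i_t=i}\mathbf L_{\omega k_t}^2\le Cpd$ for all $i$ and $\omega$, and likewise for columns. Fact 1 then gives $\|\sum_{t\le n}\xi_t\mathcal X_{e_t}\|_{\rm sp}\le Cp\lambda_0$ w.h.p. The same holds for $\zeta$, because decreasing the covariance of a centered Gaussian vector can only increase the probability of a symmetric convex set [25]. So the noise term in (A6) is at most $C\lambda\sqrt h\,x+\frac\lambda4\|\mathcal P^\perp\Delta\|_\star$.

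Finally,
$$\|X\|_\star-\|M\|_\star=g+\langle Z_0,\Delta\rangle-\|M_2\|_\star,\qquad\|\mathcal P^\perp\Delta\|_\star\le g+\|M_2\|_\star .$$
Apply Lemma A1 to $\Delta$. Its last term is at most $Cb\sqrt h\le Ch\tau$. Then (A6) becomes
$$x^2/4+\lambda g/2\le C\lambda\sqrt h\,x+C\lambda\Psi .$$
Since $\lambda h\le\Psi$, we obtain $x^2+\lambda g\le C\lambda\Psi$, which gives the remaining claims. □

**Lemma A3.** *In the setting of Theorem 2, w.h.p. $\Delta_1=Y+H$, where*
$$Y\in\mathsf T,\qquad\|Y\|_{\rm F}\le3\|\Delta_1\|_{\rm F},\qquad H\in\mathsf F\big(Cb^2dd_3/\tau,\ 2g+6\sqrt h\,\|\Delta_1\|_{\rm F}\big).$$

**Proof.** Let
$$W=\begin{pmatrix}(XX^\top)^{1/2}&X\\X^\top&(X^\top X)^{1/2}\end{pmatrix}\succeq0,$$
define $W_1$ in the same way from $M_1$, and put $E=W^{1/2}-W_1^{1/2}$. None of these matrices couples different values of $\omega$. Take the upper right block of the identity
$$W-W_1=\big(W_1^{1/2}E+EW_1^{1/2}\big)+E^2 .$$
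It reads $\Delta_1=Y+AB^\top$, where $Y\in\mathsf T$ and $A,B$ are the upper and lower rows of $E$.

*Frobenius norms.* Let $\Omega=\mathrm{diag}(I,-I)$. Then $W\Omega W=W_1\Omega W_1=0$, and so
$$\langle W-W_1,\Omega(W-W_1)\Omega\rangle=-2\langle W,\Omega W_1\Omega\rangle\le0 .$$
Thus the diagonal blocks of $W-W_1$ carry no more energy than the off-diagonal blocks, and $\|W-W_1\|_{\rm F}\le2\|\Delta_1\|_{\rm F}$. Fact 5 gives $\|AB^\top\|_{\rm F}\le2\|\Delta_1\|_{\rm F}$, and the bound on $Y$ follows.

The matrix $W-W_1$ has at most $h$ negative eigenvalues, and its trace is $2g+2\langle Z_0,\Delta_1\rangle$. By Fact 5 again,
$$\|E\|_{\rm F}^2\le\operatorname{tr}(W-W_1)+2\sqrt h\,\|W-W_1\|_{\rm F}\le2g+6\sqrt h\,\|\Delta_1\|_{\rm F}.$$

*Row norms.* Because $X$ is unconstrained, $G=(p\lambda)^{-1}\mathfrak X^*(\mathbf y-\mathfrak X(X+S))$ is a subgradient of $\|\cdot\|_\star$ at $X$. Hence $GX^\top=(XX^\top)^{1/2}$. Summing the diagonal entries with first index $i$ gives the inner product of the $i$-th horizontal slices of $G$ and $X$. Therefore
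$$\|(W^{1/2})_{[i]}\|_{\rm F}^2=\frac1{p\lambda}\sum_{t:\,i_t=i}\big(y_t-S(e_t)-X(e_t)\big)X(e_t)\le\frac1{4p\lambda}\sum_{t:\,i_t=i}(y_t-S(e_t))^2 .$$
By the hypothesis on outliers and a Chernoff bound, w.h.p. every horizontal slice contains at most $Cpdd_3$ observations. A chi-square bound then makes the right side at most $Cb^2dd_3/\tau$.

For $W_1$, the corresponding quantity is $\|(U\Sigma^{1/2})_{[i]}\|_{\rm F}^2\le\|M\|_{\rm row}^2/\tau\le a^2dd_3/\tau$. The triangle inequality bounds $\|A\|_{\rm row}$. The same argument with lateral slices bounds $\|B\|_{\rm row}$. □

**Lemma A4.** *For any fixed positions $e_1,\dots,e_n$,*
$$\mathbb E\sup_{H\in\mathsf F(\rho,\eta)}\Big|\sum_t\varepsilon_tH(e_t)\Big|\le C\kappa\sqrt{\ell\rho\eta n}.$$

**Proof.** Put $\theta=n\rho/\eta$, $u_i=\theta+\#\{t:i_t=i\}$ and $v_j=\theta+\#\{t:j_t=j\}$. Given $H=AB^\top$, multiply each $A_{[i]}$ by $\sqrt{u_i}$ and each $B_{[j]}$ by $\sqrt{v_j}$. Each rescaled factor has squared Frobenius norm at most $\theta\eta+n\rho=2n\rho$. The supremum is therefore at most
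$$2n\rho\,\Big\|\sum_t\varepsilon_t(u_{i_t}v_{j_t})^{-1/2}\mathcal X_{e_t}\Big\|_{\rm sp}.$$
This Rademacher series has variance parameter at most $\kappa^2/\theta$, and Fact 1 finishes the proof. □

### Appendix A.3. The Proofs of Theorems 3 and 4

#### Appendix A.3.1. Main Line of the Proofs

**Proof of Theorem 3.** By scaling, take $a=2$. Let $q$ be the largest power of two with $q^2\le\min\{\mu/3,c_2/R\}$. Put
$$n_3=\frac{d_3}{3q^2},\qquad G=rq^2,\qquad\delta=10^{-6},\qquad m=\lfloor\delta D/N\rfloor,\qquad\Lambda=Gqn_3\sqrt{md}.$$
For small $c_2$ we have $m\ge1$ and $Gm\le\delta q^2Rd\le c_2d$.

*Step 1: The transform.* Let $\mathbf Q_k$ be the symmetric orthogonal Sylvester–Hadamard matrix of order $k$. Put $\mathbf A=I_q\otimes\mathbf Q_q$ and $\mathbf B=\mathbf Q_q\otimes I_q$, and let $\phi=\arcsin q^{-1/2}$. For $x=(x^{\rm I},x^{\rm II},x^{\rm III})\in(\mathbb R^{q^2})^3$, define
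$$v=\mathbf{AB}x^{\rm I},\qquad u=\cos\phi\,x^{\rm II}+\sin\phi\,\mathbf Ax^{\rm III},\qquad w=-\sin\phi\,\mathbf Ax^{\rm II}+\cos\phi\,x^{\rm III},$$
$$\mathbf L_0x=(x^+,x^-,w),\qquad x^+=\frac{4v+3u}5,\qquad x^-=\frac{3v-4u}5 .$$
The matrix $\mathbf L_0$ is orthogonal. So is $\mathbf L=\mathbf L_0\otimes\mathbf Q_{n_3}$, and $\mu(\mathbf L)\le3q^2\le\mu$.

*Step 2: The signal.* For $\beta\in[q^2]$, let $f_\beta$ be the vector with coordinates $(v,u,w)=(q\mathbf e_\beta,0,0)$. Let $f'_\beta$ be the vector with coordinates $(q\mathbf e_\beta,\frac34q\mathbf e_\beta,0)$. Direct calculation shows:

- $f_\beta$ has entries $\pm1$ in part I and vanishes elsewhere, and $\mathbf L_0f_\beta=(\frac45q\mathbf e_\beta,\frac35q\mathbf e_\beta,0)$;
- $\mathbf L_0f'_\beta=(\frac54q\mathbf e_\beta,0,0)$;
- $f'_\beta-f_\beta$ consists of one entry $\frac34q\cos\phi$ in part II and $q$ entries $\pm\frac34$ in part III, the latter lying in one diagonal block of $\mathbf A$.

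Choose disjoint sets $I_1,\dots,I_G\subset[d]$ of size $m$. Give them labels $\beta(\gamma)\in[q^2]$, using each label $r$ times. With the sign tensor $\epsilon$ of Lemma A5, define $M=\mathcal L^*$ by
$$M(i,j,:)=f_{\beta(\gamma)}\otimes\epsilon(\gamma,j,:)\qquad(i\in I_\gamma),$$
and let all other horizontal slices be zero.

Each transformed frontal slice is supported on at most $r$ of the sets $I_\gamma$ and has equal rows within each. Thus $r_{\rm tb}(M)\le r$. The entries of $M$ lie in $\{0,\pm1\}$. The number of nonzero entries is $P=q^2Gmdn_3$, so
$$P/D=Gm/(3d)\asymp q^2R.\tag{A7}$$

*Step 3: An interpolant of small norm.* Let $K\in\mathbb R^{d\times n_3}$. A tensor whose tubes are $x\otimes K(j,:)$ for $i\in I_\gamma$, and zero otherwise, satisfies
$$\|\cdot\|_\star\le\|\mathbf L_0x\|_1\sqrt{mn_3}\,\|K\|_{\rm F}.\tag{A8}$$
Define $M'$ like $M$, with $f'$ in place of $f$. By (A8), $\|M'\|_\star\le\frac54\Lambda$.

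Obtain $M''$ from $M'$ by restoring the values of $M$ on every set $I_\gamma\times\{j\}\times\{k\}$ that contains an observed position. Then $M''$ interpolates the data. Each such set is restored with probability at most $mN/D\le\delta$. We bound the expected norm of $M'-M''$ on one set $I_\gamma$, treating parts II and III separately.

- A coordinate vector of part II has $\|\mathbf L_0x\|_1\le12/5$. By (A8), this part contributes at most $\frac{12}5\sqrt{mn_3}\cdot\frac34q\sqrt{\delta dn_3}$.
- Part III occupies at most $3qn_3$ transformed slices, each of rank at most one. It contributes at most $\sqrt{3qn_3}\cdot\frac34\sqrt{\delta mdqn_3}$.

Summing over $\gamma$ gives $\mathbb E\|M'-M''\|_\star\le4\sqrt\delta\,\Lambda$. By Markov's inequality, $\|M''\|_\star\le1.29\Lambda$ with probability at least $0.9$. On this event, comparison with $(M'',0)$ shows that every solution $X=\hat{\mathcal L}$ of (1), for every tuning, satisfies
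$$\|X\|_\star\le1.3\Lambda.\tag{A9}$$

*Step 4: Every tensor obeying* (A9) *is far from $M$.* For $\theta\in\{0,1\}$, define the linear map
$$z_\theta(x)=\tfrac57\mathbf{AB}(x^++x^-)-\tfrac\theta7\sqrt q\cos\phi\,\mathbf Bw\ \in\mathbb R^{q^2}.$$
We have $x^++x^-=(7v-u)/5$ and $x^{\rm III}=\sin\phi\,\mathbf Au+\cos\phi\,w$. Hence
$$z_0(x)=x^{\rm I}-\tfrac17\mathbf{AB}u,\qquad z_1(x)=x^{\rm I}-\tfrac17\sqrt q\,\mathbf Bx^{\rm III}.\tag{A10}$$
Both maps send $f_\beta$ to its part I.

Apply $z_\theta\otimes I_{n_3}$ to the tubes of $X$. This produces tensors $Z_1,\dots,Z_{q^2}$ of size $d\times d\times n_3$, whose nuclear norms we take under $\mathbf Q_{n_3}$. As a function of $\mathbf L_0x$, the map $z_\theta$ has columns of $l_1$-norm at most $5q/7$. The triangle inequality and (A9) give
$$\sum_k\|Z_k\|_\star\le\tfrac57q\|X\|_\star\le\tfrac{13}{14}q\Lambda .$$

Partition $\bigcup_\gamma I_\gamma$ into $m$ sets, each containing one index from every $I_\gamma$. The nuclear norms of the $m$ corresponding subtensors of $Z_k$ sum to at most $\sqrt m\|Z_k\|_\star$. To see this, apply Cauchy–Schwarz to a balanced factorization of each transformed slice.

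Let $M^{\rm I}_k$ be the component of $M$ at coordinate $k$ of part I. On each of the $m$ sets, it equals $\epsilon$ up to the signs of horizontal slices, and such signs do not affect nuclear norms. Let $\chi$ denote entrywise clipping to $[-1,1]$. Lemma A5 gives
$$\sum_k\langle M^{\rm I}_k,\chi(Z_k)\rangle\le\tfrac{13}{14}\sqrt{md}\,q\Lambda+\frac P{28}=P-\frac P{28}.$$
For $s=\pm1$ we have $0\le1-s\chi(z)\le\min\{|z-s|,2\}$. By Cauchy–Schwarz,
$$\sum\min\{(Z-M^{\rm I})^2,4\}\ge P/784,\tag{A11}$$
where the sum runs over the $P$ nonzero entries of $M$.

Take $\theta=0$. The map $z_0$ has operator norm at most $2$, so (A11) gives $\|X-M\|_{\rm F}^2\ge cP$.

Now take $\theta=1$. Let $x$ be one of the $n_3$ components in $\mathbb R^{3q^2}$ of a tube of $X-M$, and put $y=\sqrt q\,\mathbf Bx^{\rm III}$. By (A10), each coordinate satisfies
$$\min\{z_1(x)_k^2,4\}\le4\min\{(x^{\rm I}_k)^2,1\}+4\min\{y_k^2,1\}.$$
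The matrix $\mathbf B$ acts orthogonally on disjoint sets of $q$ coordinates. On each such set,
$$\sum_k\min\{y_k^2,1\}\le q\min\Big\{\sum_k(x_k^{\rm III})^2,\,1\Big\}\le q\sum_k\min\{(x^{\rm III}_k)^2,1\}.$$
So (A11) yields $\sum_e\min\{(X-M)(e)^2,1\}\ge cP/q$. Since $\|M\|_\infty\le1$ and $a=2$, each entry of $\check{\mathcal L}-M$ has magnitude at least $\min\{|(X-M)(e)|,1\}$. Therefore $\|\check{\mathcal L}-M\|_{\rm F}^2\ge cP/q$.

By (A7), the clipped and free mean squared errors are at least $cqR$ and $cq^2R$. Since $q^2\asymp\min\{\mu,1/R\}$, the theorem follows. □

**Proof of Theorem 4.** Here $n_3=1$ and $d_3=3q^2$. Use the construction above with $r-1$ in place of $r$. The sum of the outer products of the tubes of $M$ is $Gmd\,\mathbf P_{\rm I}$, where $\mathbf P_{\rm I}$ projects onto part I.

Let $\mathbf D\succeq I$ be diagonal with distinct entries, and put $\boldsymbol\Sigma=\mathbf L^\top\mathbf D\mathbf L-\mathbf P_{\rm I}\succeq0$. Since $d_3\le3G\le d$, rescaled columns of the DCT give a matrix $\mathbf C\in\mathbb R^{d\times d_3}$ with $\mathbf C^\top\mathbf C=dI$ and $\|\mathbf C\|_\infty\le\sqrt2$.

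Let $M_0$ have $Gm$ horizontal slices equal to $\mathbf C\boldsymbol\Sigma^{1/2}$, placed outside $\bigcup_\gamma I_\gamma$, and let it vanish elsewhere. As $\mathbf D\to I$, we have $\boldsymbol\Sigma^{1/2}\to I-\mathbf P_{\rm I}$. We may therefore choose $\mathbf D$ so that $\|M_0\|_\infty\le2$.

Set $\mathcal L^*=M+M_0$. It has tubal rank at most $r$ and entries bounded by $2$. The Gram matrix of its mode-3 unfolding is $Gmd\,\mathbf L^\top\mathbf D\mathbf L$, so $\mathbf L$ is its data-dependent transform. Moreover, for $r\ge C$,
$$\|M_0\|_\star\le\sqrt{d_3}\,\|M_0\|_{\rm F}\le2d_3\sqrt{Gmd}=\frac{6\Lambda}{\sqrt{r-1}}\le0.01\Lambda .$$
The tensor $M''+M_0$ interpolates the data, so (A9) still holds. Step 4 finds the required error on the horizontal slices in $\bigcup_\gamma I_\gamma$, where $\mathcal L^*=M$. □

#### Appendix A.3.2. A Lemma for the Lower Bounds

**Lemma A5.** *If $G\le c_2d$ and $\log d_3\le c_2d$, there is $\epsilon\in\{\pm1\}^{G\times d\times n_3}$ such that every real tensor $K$ of the same size satisfies*
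$$\langle\epsilon,\chi(K)\rangle\le\sqrt d\,\|K\|_\star+Gdn_3/28,$$
*where the norm is taken under $\mathbf Q_{n_3}$.*

**Proof.** The inequality is trivial when $\|K\|_\star>B:=Gn_3\sqrt d$. Choose $\epsilon$ uniformly at random. By Fact 4,
$$\mathbb E\sup_{\|K\|_\star\le B}\big[\langle\epsilon,\chi(K)\rangle-\sqrt d\,\|K\|_\star\big]\le B\,\mathbb E\big(\|\epsilon\|_{\rm sp}-\sqrt d\big)_+ .$$
Each transformed slice of $\epsilon$ is a $G\times d$ matrix with independent centered entries of unit variance and bounded sub-Gaussian norm. By [26], Theorem 4.6.1, its norm exceeds $\sqrt d+C(\sqrt G+x)$ with probability at most $2e^{-x^2}$. A union bound over the slices shows that the right side is at most $CB(\sqrt G+\sqrt{\log d_3})$. For small $c_2$ this is at most $Gdn_3/28$, so some $\epsilon$ has the stated property. □
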